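# Bias-variance decomposition of regression with random linear features: arbitrary data, finite size, and any depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The textbook bias and variance of a model are averages over training sets, taken with the model held fixed. For regression with random linear features, Rocks and Mehta computed them by the cavity method for isotropic Gaussian inputs in the thermodynamic limit. We prove a finite-size decomposition for an arbitrary data distribution. It covers one random layer with any ridge penalty, and any number of layers in the ridgeless limit. The error is controlled by one number, a distance from the interpolation threshold, with absolute constants and optimal exponents. For Gaussian inputs with any covariance, we also obtain a closed form for the bias whose error bound is uniform in depth and in width, down to one neuron above the threshold. The cavity formulas follow as a corollary. The main tool is an estimate for the covariance of two fits that share their features but are trained on different data.

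## I. Introduction

The test error of a fitted model is a sum of noise, squared bias, and variance. In the textbook version of this decomposition, only the training set is resampled [1]. Interest in it has been renewed by double descent, in which the test error peaks where a model first interpolates its training data and then falls again [2].

Regression with random linear features is one of the simplest models with this behavior. Rocks and Mehta [3] derived its training error, test error, bias, and variance. They found three regimes and concluded that the peak comes from the variance alone. Their calculation uses a cavity ansatz and assumes isotropic Gaussian inputs, one random layer, and proportionally large dimensions.

The test error is now understood much more generally [8–13]. The textbook bias and variance are harder, because they depend on two fits to different training sets that are coupled through common features. Analyses that resolve this coupling [4–6] give limits for specific data models. We know of no finite-size error bounds for them at this level of generality.

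Here we compute the covariance of the two fits for any pair of training sets, and derive the decomposition from it.

### Summary of Major Results

- We express the bias and variance through those of an ordinary ridge model and one explicit kernel. The data may be non-Gaussian, dependent, and arbitrarily labeled. The error rates are optimal and do not depend on dimension, conditioning, or depth (Theorem 1).
- For Gaussian inputs with any covariance, we give the bias in closed form throughout the interpolation regime. For isotropic inputs the error is $O(1/N_f)$ at all widths and depths (Theorem 2).
- We prove the formulas of Ref. [3], including those for nonlinear teachers (Corollary 3).
- We show that, beyond the threshold, widening a layer can never increase either the bias or the variance (Proposition 4).

## II. Theoretical Setup

### A. Data Distribution (Teacher Model)

The training set $\mathcal D=(X,\mathbf y)$ consists of an $M\times N_f$ input matrix and $M$ labels, with an arbitrary joint law. An independent test input $x$ has label $y^*(x)+\varepsilon$, where $\mathrm E[\varepsilon|x]=0$ and $\mathrm E\varepsilon^2=\sigma_\varepsilon^2$. The training and test distributions need not agree.

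### B. Model Architectures (Student Models)

The student is $\hat y(x)=x^TW\hat w$ with $W=W_1\cdots W_L$. The matrix $W_\ell$ has size $N_{\ell-1}\times N_\ell$, where $N_0=N_f$. All entries are standard normal and independent of each other and of the data. Other weight variances only rescale the penalty.

We write $N_{\min}=\min_{\ell\ge1}N_\ell$. The model of Ref. [3] has $L=1$ and $N_1=N_p$.

### C. Fitting Procedure

The fit parameters $\hat w$ minimize $|\mathbf y-XWw|^2+\lambda|w|^2$. For $\lambda=0$ we take $\hat w=(XW)^+\mathbf y$. In that case we assume that the rank $r$ of $X$ is nonrandom, as it is whenever $X$ has a density.

### D. Model Evaluation and Bias-Variance Decomposition

The errors $\langle\mathcal E_{\rm train}\rangle$ and $\langle\mathcal E_{\rm test}\rangle$ are mean squared residuals, averaged over all randomness. Following Ref. [3],

$$\langle\mathrm{Bias}^2[\hat y]\rangle=\mathrm E_{W,x}\big(\mathrm E_{\mathcal D}\hat y-y^*\big)^2,\qquad \langle\mathrm{Var}[\hat y]\rangle=\mathrm E_{W,x}\mathrm{Var}_{\mathcal D}[\hat y].\tag{1}$$

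These add up to $\langle\mathcal E_{\rm test}\rangle-\sigma_\varepsilon^2$. We also use the two-training-set representation of Ref. [3]. If $\hat y_1,\hat y_2$ are fitted with the same $W$ to independent copies $\mathcal D_1,\mathcal D_2$, then

$$\langle\mathrm{Bias}^2[\hat y]\rangle=\mathrm E\big[(\hat y_1-y^*)(\hat y_2-y^*)\big].\tag{2}$$

### E. Equivalent Ridge Model

For $\kappa\ge0$, with pseudoinverses at $\kappa=0$, define

$$H=X^TX(X^TX+\kappa)^{-1},\quad u=(X^TX+\kappa)^{-1}X^T\mathbf y,\quad \tilde y(x)=x\cdot u,\quad v=(I-H)x.$$

The effective width $p$ and the effective penalty $\kappa$ are chosen as follows.

- **Regularized case** ($L=1$, $\lambda>0$). Here $p=N_1$ and $\kappa(p-\operatorname{Tr}H)=\lambda$.
- **Narrow case** ($\lambda=0$, $N_{\min}<r$). Here $p=N_{\min}$ and $\operatorname{Tr}H=p$.
- **Wide case** ($\lambda=0$, $N_{\min}>r$). Here $\kappa=0$ and $\dfrac1{p-r}=\displaystyle\sum_{\ell=1}^L\frac1{N_\ell-r}$.

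This $\kappa$ is the effective ridge of Jacot et al. [10]. For two training sets and $a,b\in\{1,2\}$, put

$$\nu_{ab}=p-\operatorname{Tr}H_aH_b,\qquad \Lambda_{ab}(x)=\frac{(u_a\cdot u_b)(v_a\cdot v_b)+(u_a\cdot v_b)(u_b\cdot v_a)}{\nu_{ab}}.\tag{3}$$

The gap $\nu_{11}$ measures the distance from the threshold. In the wide case it equals $p-r$.

## III. Analytic Expressions

Throughout, $\nu_0$, $C$, and the constants in $O(\cdot)$ are absolute.

**Theorem 1 (arbitrary data).** *In any of the three cases, suppose that $\nu_{11}\ge\nu_*\ge\nu_0$ almost surely and that $\mathcal R=\mathrm E[(\tilde y-y^*)^2+\Lambda_{11}]$ is finite. Let $\eta=1/\nu_*$ in the wide case and $\eta=\nu_*^{-1/2}$ otherwise. Then*

$$\langle\mathrm{Bias}^2[\hat y]\rangle=\langle\mathrm{Bias}^2[\tilde y]\rangle+\mathrm E\Lambda_{12}+O(\eta\mathcal R),\tag{4}$$

$$\langle\mathrm{Var}[\hat y]\rangle=\langle\mathrm{Var}[\tilde y]\rangle+\mathrm E\Lambda_{11}-\mathrm E\Lambda_{12}+O(\eta\mathcal R),\tag{5}$$

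$$\langle\mathcal E_{\rm test}\rangle=\sigma_\varepsilon^2+\mathcal R+O(\eta\mathcal R),\tag{6}$$

$$\langle\mathcal E_{\rm train}\rangle=\big(1+O(\eta)\big)\,\mathrm E\,\frac1M\sum_{i=1}^M\big[(\tilde y(x_i)-y_i)^2+\Lambda_{11}(x_i)\big].\tag{7}$$

*In the wide case the errors in Eqs. (4)–(6) are $O(\eta\,\mathrm E\Lambda_{11})$. The exponent $1$ is optimal in the wide case, and the exponent $1/2$ is optimal in the regularized case.*

In the wide case the gap condition involves only the widths and the rank. In the other cases it also involves the spectrum of $X$. Since the law of $\mathcal D$ is arbitrary, the theorem can be applied conditionally on the event $\nu_{11}\ge\nu_*$.

For Gaussian inputs the averages can be evaluated, with no condition on $\nu_{11}$. Let all training and test inputs be independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. Let the labels be $x\cdot\beta+\varepsilon$ with independent noise. Put $m=\min(M,N_f,N_{\min})$. If $m<N_f$, define

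$$\bar H=\Sigma(\Sigma+\bar\kappa)^{-1},\quad \operatorname{Tr}\bar H=m,\quad \bar\nu=m-\operatorname{Tr}\bar H^2,\quad s_k=\bar\kappa\,\beta^T\bar H^k\beta .$$

**Theorem 2 (Gaussian inputs).** *Let $\lambda=0$ and let $L$ be arbitrary. Assume $\bar\nu\ge\nu_0$ wherever $\bar\nu$ appears. Then*

$$\langle\mathrm{Bias}^2\rangle=\begin{cases}0& N_f\le N_{\min},\ N_f\le M-2,\\[2pt] s_1+O(s_2/\bar\nu)& N_{\min}<N_f,\ N_{\min}\le M-2,\\[2pt] s_1-\dfrac{p-M}{p-M+\bar\nu}\,s_2+O\big(s_2/\sqrt{\bar\nu}\big)& M<N_f,\ M<N_{\min}.\end{cases}\tag{8}$$

*In the first two regimes,*

$$\langle\mathrm{Var}\rangle=\frac{m\,(\sigma_\varepsilon^2+\langle\mathrm{Bias}^2\rangle)}{M-m-1},\qquad \langle\mathcal E_{\rm train}\rangle=\Big(1-\frac mM\Big)\big(\sigma_\varepsilon^2+\langle\mathrm{Bias}^2\rangle\big).\tag{9}$$

*In the third regime the training error vanishes. If also $N_{\min}\ge M+2$, then with $\gamma=\prod_{\ell=1}^L\frac{N_\ell-M}{N_\ell-M-1}-1$,*

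$$\langle\mathrm{Bias}^2\rangle+\langle\mathrm{Var}\rangle=\big(1+O(\bar\nu^{-1/2})\big)\left[\frac{M(s_1-s_2)+(M-\bar\nu)\sigma_\varepsilon^2}{\bar\nu}+\gamma M(s_1+\sigma_\varepsilon^2)\right].\tag{10}$$

*For $\Sigma=I$ the following hold with no condition on $\bar\nu$. In the second regime $\langle\mathrm{Bias}^2\rangle=|\beta|^2(1-m/N_f)$, and in the third*

$$\frac{\langle\mathrm{Bias}^2\rangle}{|\beta|^2}=1-\frac M{N_f}-\frac1{N_f}\left(\frac1M+\sum_{\ell=0}^L\frac1{N_\ell-M}\right)^{-1}+O\Big(\frac1{N_f}\Big).\tag{11}$$

**Corollary 3 (nonlinear teachers).** *Let $\lambda=0$, $\Sigma=I$, and $y^*(x)=f(x\cdot e)$, where $|e|=1$ and $\mathrm Ef(g)^2<\infty$ for standard normal $g$. Put $a=\mathrm E[gf(g)]$ and $\sigma^2_{\delta y^*}=\mathrm Ef(g)^2-a^2$. Fix $L$, and let $M\to\infty$ with $N_\ell/M\to\alpha_\ell\in(0,\infty)$ and $\min_{\ell\ge0}\alpha_\ell\ne1$.*

*Then the training error, test error, and variance have the same limits as for the linear teacher $\beta=ae$ with noise variance $\sigma_\varepsilon^2+\sigma^2_{\delta y^*}$. The limiting squared bias is larger by $\sigma^2_{\delta y^*}$.*

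For $L=1$ these limits are the four formulas of Ref. [3], with the norm of the teacher vector fixed. For example, Eq. (11) tends to $\alpha_p(\alpha_f-1)^2/[\alpha_f(\alpha_f\alpha_p-1)]$, where $\alpha_f=\alpha_0$ and $\alpha_p=\alpha_1$.

## IV. Phase Transitions, Width, and Depth

The random features add $\mathrm E\Lambda_{11}$ to the test error and $\mathrm E\Lambda_{12}$ to the bias. The denominators of these kernels are related by

$$\nu_{12}=\tfrac12(\nu_{11}+\nu_{22})+\tfrac12\operatorname{Tr}(H_1-H_2)^2.\tag{12}$$

Near the threshold $\nu_{11}$ becomes small. The gap $\nu_{12}$ stays large as long as independent training sets resolve different input directions. This identifies why the peak appears in the variance.

For Gaussian inputs, Eq. (8) follows the bias all the way to $N_{\min}=M+1$. At every depth it is at most $s_1(1+O(\bar\nu^{-1/2}))$, while $\gamma$ in Eq. (10) can grow exponentially with $L$.

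The decrease of both terms beyond the threshold, observed in Ref. [3], holds exactly and for all data.

**Proposition 4.** *In the wide case, let $N_{\min}\ge r+2$ and $\mathcal R<\infty$. The squared bias and the variance are each nonincreasing in every hidden width. Each is nondecreasing when a layer of width at least $r+2$ is appended.*

## V. Comparison to Earlier Results

**One training set.** Limits of the test error are known for general covariances [8], for norm-bounded data with asymptotically free features [11], and for deep models by the replica method [9]. Jacot et al. [10] bound the mean and variance over Gaussian features at fixed data, with constants that depend on the penalty and the aspect ratio. Refs. [12, 13] give dimension-free multiplicative bounds under concentration and spectral assumptions.

These works split the error by averaging over label noise or over features, which does not determine Eq. (2). Equations (6), (7), and (10) are finite-size statements of this one-training-set type, and we include them to complete the decomposition. Equation (9) is classical [15]. The second line of Eq. (8) is a form of the expected-projection formula of Ref. [14].

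**Two training sets.** The textbook terms can be assembled from the asymptotic variance components of Refs. [4, 5] for isotropic inputs. Atanasov et al. obtain leading-order components for structured inputs by free probability [6], as well as related two-point equivalents [7]. We therefore do not claim the proportional limit of Eq. (8) as new.

Our contribution is Eqs. (4) and (5) for arbitrary data, together with the bounds in Eqs. (8) and (11), which are uniform in depth and up to the threshold.

## VI. Conclusions

The bias and variance of the random linear features model are those of a ridge model, corrected by the kernel $\Lambda$. In the ridgeless limit, depth enters this description only through an effective width.

Three restrictions remain. Our weights are Gaussian, whereas several of the works above allow other laws. We treat $L>1$ only at $\lambda=0$. Finally, the error in Theorem 1 is measured against the total excess error, so for general data it does not resolve a bias much smaller than $\eta\mathcal R$.

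## References

1. S. Geman, E. Bienenstock, and R. Doursat, Neural Comput. **4**, 1 (1992).
2. M. Belkin, D. Hsu, S. Ma, and S. Mandal, Proc. Natl. Acad. Sci. **116**, 15849 (2019).
3. J. W. Rocks and P. Mehta, arXiv:2203.05443.
4. B. Adlam and J. Pennington, arXiv:2011.03321.
5. L. Lin and E. Dobriban, J. Mach. Learn. Res. **22**(155) (2021).
6. A. Atanasov, J. A. Zavatone-Veth, and C. Pehlevan, arXiv:2405.00592.
7. A. Atanasov, B. Bordelon, J. A. Zavatone-Veth, C. Paquette, and C. Pehlevan, arXiv:2502.05074.
8. F. Bach, arXiv:2303.01372.
9. J. A. Zavatone-Veth, W. L. Tong, and C. Pehlevan, Phys. Rev. E **105**, 064118 (2022).
10. A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, and F. Gabriel, arXiv:2002.08404.
11. P. Patil and D. LeJeune, arXiv:2310.04357.
12. C. Cheng and A. Montanari, arXiv:2210.08571.
13. L. Defilippis, B. Loureiro, and T. Misiakiewicz, arXiv:2405.15699.
14. M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney, arXiv:2006.10653.
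15. L. Breiman and D. Freedman, J. Am. Stat. Assoc. **78**, 131 (1983).
16. A. Knowles and J. Yin, Probab. Theory Relat. Fields **169**, 257 (2017).
17. Y. He, A. Knowles, and R. Rosenthal, Probab. Theory Relat. Fields **171**, 203 (2018).
18. D. von Rosen, Scand. J. Stat. **15**, 97 (1988).
19. R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982).
20. N. Halko, P.-G. Martinsson, and J. A. Tropp, SIAM Rev. **53**, 217 (2011).
21. J. R. Ipsen and M. Kieburg, Phys. Rev. E **89**, 032106 (2014).

## Appendix A: Derivations for One Layer

### 1. Notational Conventions

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_k$ for $L^k$ norms. The notation $\xi=O_*(s)$ means $\||\xi|\|_k\le C_ks$ for each $k$, once the gaps exceed a constant depending on $k$. Such bounds multiply by Hölder's inequality. Only finitely many values of $k$ are used, and they determine $\nu_0$.

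Let $W$ be a standard Gaussian matrix and $F(W)$ a field of the same shape. Put $\delta(F)=\operatorname{Tr}W^TF-\operatorname{div}F$, and let $\partial_F$ be the derivative along $F$. Gaussian integration by parts gives

$$\mathrm E[\phi\,\delta(F)]=\mathrm E\,\partial_F\phi,\qquad \mathrm E[\delta(F)\delta(F')]=\mathrm E\big[\operatorname{Tr}F^TF'+\operatorname{Tr}(\nabla F\,\nabla F')\big].\tag{A1}$$

All divergences below follow from two rules. The map $dW\mapsto P\,dW\,Q$ has trace $\operatorname{Tr}P\operatorname{Tr}Q$. The map $dW\mapsto P\,dW^TQ$ has trace $\operatorname{Tr}PQ^T$.

### 2. General Solutions

Fix $x$ and two training sets, possibly equal, with gaps at least $\nu_*$. Put $\Delta_a=\hat y_a(x)-\tilde y_a(x)$. We will prove

$$|\mathrm E_W\Delta_a|\le C\eta\sqrt{\Lambda_{aa}},\qquad |\mathrm E_W\Delta_1\Delta_2-\Lambda_{12}|\le C\eta\sqrt{\Lambda_{11}\Lambda_{22}},\tag{A2}$$

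with $\mathrm E_W\Delta_a=0$ in the wide case. Writing $d_a=\tilde y_a-y^*$, this gives

$$\mathrm E_W(\hat y_1-y^*)(\hat y_2-y^*)=d_1d_2+\Lambda_{12}+O\big(\eta\,(d_1^2+d_2^2+\Lambda_{11}+\Lambda_{22})\big).$$

In the wide case the terms $d_a^2$ are absent from the error.

Averaging over independent training sets gives Eq. (4), and averaging over equal training sets gives Eq. (6). Their difference is Eq. (5). Replacing $(x,y^*)$ by each training pair gives Eq. (7).

### 3. Linear System of Equations

Let $W$ have $p$ columns. Fix a symmetric matrix $0\preceq H\preceq I$ with $b=p-\operatorname{Tr}H\ge0$. Put $\Theta=I-H$ and $\nu=p-\operatorname{Tr}H^2=b+\operatorname{Tr}H\Theta$. For any vector $u$, define $c(u)$ and $w(u)$ by

$$\Theta c+HWw=u,\qquad W^Tc=bw.\tag{A3}$$

Suppose first that $H\prec I$ and $b>0$. With $B=H\Theta^{-1}$, set

$$J=(W^TBW+b)^{-1},\quad \mu=\operatorname{Tr}J,\quad A=JW^TB,\quad K=B-BWA,\quad Z=\Theta^{-1}WJW^T\Theta^{-1}-\Theta^{-1}.$$

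Then $w=JW^T\Theta^{-1}u$, and

$$Ww=u+\Theta Zu,\qquad c=u-HZu,\qquad Au=w(Hu),\qquad Ku=c(Hu).\tag{A4}$$

Differentiation gives

$$\begin{aligned}dw&=-A\,dW\,w+J\,dW^Tc,& dc&=-K\,dW\,w-A^TdW^Tc,\\ dJ&=-A\,dW\,J-J\,dW^TA^T,& d(v^TZu)&=c(v)^TdW\,w(u)+c(u)^TdW\,w(v).\end{aligned}\tag{A5}$$

These functions and their derivatives grow polynomially in $W$, so Eq. (A1) applies.

In the regularized case $B=X^TX/\kappa$ and $b=\lambda/\kappa$. Hence $w(u)=\hat w$ and $\Delta=v^TZu$.

Two boundary cases are also needed.

- **The case $H\prec I$, $b=0$.** The same formulas hold almost surely. This covers the narrow case at any depth. Indeed, the range of $W_1\cdots W_L$ is a uniformly random $p$-dimensional subspace on which $X$ is almost surely injective, and the predictions depend only on this subspace.
- **The case of a projector $H$, with $b>0$.** Equation (A3) is almost surely uniquely solvable, with $A=(HW)^+$, $K=bA^TA$, $bJ=I-AW$, and $Zu=Ww-c$.

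In both cases all these objects are almost sure limits of those for $tH$ as $t\uparrow1$. Lemma 1 below bounds their moments uniformly in $t$. Every integrand that we use in Eq. (A1) is a polynomial of bounded degree in their entries and those of $W$. The identities and bounds therefore pass to the limit.

### 4. One Training Set

The next lemma is an isotropic law in the sense of Ref. [16], proved by a recursive moment estimate as in Ref. [17]. Its constants are absolute because the recursion has a coefficient with a deterministic lower bound.

**Lemma 1.** *Let $\epsilon=\nu^{-1/2}$ and $|u|=|v|=1$. Then $v^TZu$, $w(u)$, and $J$ are $O_*(\epsilon)$. Moreover,*

$$\mu=1+O_*(\epsilon^2),\qquad v^TZu=\delta\big(v\,w(u)^T\big)+O_*(\epsilon^2).$$

*In particular, $\mathrm E\,v^TZu=O(\epsilon^2)$.*

*Proof.* Work in an eigenbasis $e_i$ of $H$, with eigenvalues $h_i$.

*Step 1: deterministic bounds.* Put $Y=b+\operatorname{Tr}\Theta K$. Since $\Theta K=H(I-WA)$ and $\operatorname{Tr}WA=p-b\mu$,

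$$\operatorname{Tr}H(I-WA)=Y-b,\qquad \operatorname{Tr}HWA=p-Y,\qquad \operatorname{Tr}\Theta WA=Y-b\mu.$$

The diagonal entries $q_i$ of $WA$ equal those of $B^{1/2}WJW^TB^{1/2}$, so they lie in $[0,1]$. Summing the inequalities $h_i(1-q_i)+(1-h_i)q_i\ge h_i(1-h_i)$ gives

$$Y\ge\nu/2.\tag{A6}$$

Next take $u=e_j$ and $a=Ww$. For $i\ne j$ we have $c_i=-h_ia_i/(1-h_i)$. Also $c\cdot a=b|w|^2\ge0$. Therefore $c_ja_j\ge\sum_{i\ne j}(1-h_i)c_i^2$.

Since $(1-h_j)c_j+h_ja_j=1$, both $c_j$ and $a_j$ are nonnegative, and the smaller is at most $1$. Their difference is $a_j-c_j=Z_{jj}$. Hence

$$c(e_j)^T\Theta\,c(e_j)\le c_j+c_ja_j\le2(1+|Z_{jj}|).\tag{A7}$$

*Step 2: entries of $Z$.* Let $c=c(u)$, $w=w(u)$, and $F=(vc^TH+\Theta cv^T)W$. Then $\operatorname{Tr}W^TF=b\,v^TWw$, and Eq. (A5) gives

$$\operatorname{div}F=(p-\operatorname{Tr}HWA)\,v\cdot c-(Y-b)\,v^TWw-v^TKHWw-v^TWA\Theta c.$$

Using $HWw=u-\Theta c$ and $WA-K=ZH$, we obtain

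$$\delta(F)=Y\,v^TZu+v^TKu+(v-c(v))^T\Theta c.\tag{A8}$$

The derivative $\partial_F(v^TZu)$ is the sum, over $(z,z')=(v,u)$ and $(u,v)$, of

$$\big(v\cdot c(z)\big)\,c^T\big(z'-\Theta c(z')\big)+\big(c(z)^T\Theta c\big)\,v^TWw(z').$$

Take $v=e_i$ and $u=e_j$, and put $\xi=1+\max(|Z_{ii}|,|Z_{jj}|,|Z_{ij}|)$. By Eqs. (A4) and (A7) and Cauchy–Schwarz, the last two terms of Eq. (A8) total at most $4\xi$ in absolute value. Likewise $|\partial_FZ_{ij}|\le10\xi^2$.

For even $k$, apply Eq. (A1) with $\phi=Z_{ij}^{k-1}$. With Eq. (A6), this yields

$$\tfrac\nu2\,\mathrm EZ_{ij}^k\le10k\,\mathrm E\big[\xi^2Z_{ij}^{k-2}\big].$$

Thus the finite number $z_*=\max_{ij}\|Z_{ij}\|_k$ satisfies $z_*\le\sqrt{20k/\nu}\,(1+3z_*)$. For $\nu\ge720k$ it follows that $z_*\le C_k\epsilon$.

*Step 3: general directions.* Multiplying the rows of $W$ by independent signs $\chi_i$ preserves its law and sends $Z_{ij}$ to $\chi_i\chi_jZ_{ij}$. By Bonami's inequality, the $L^k$ norm of a quadratic polynomial in the signs is at most $k-1$ times its $L^2$ norm. Apply this conditionally on $W$, and then use Minkowski's inequality. This gives

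$$\|v^TZu\|_k\le z_*\sum_i|u_iv_i|+C_kz_*\Big(\sum_{i\ne j}v_i^2u_j^2\Big)^{1/2}\le C_k\epsilon.$$

Now append a *null coordinate* $e_0$, with $He_0=0$ and an independent Gaussian row $g$ of $W$. This leaves $J$, $b$, and $\nu$ unchanged, and

$$w(e_0)=Jg,\qquad e_0^TZu=g\cdot w(u),\qquad Z_{00}=g^TJg-1.\tag{A9}$$

The last two quantities are $O_*(\epsilon)$. Their conditional variances over $g$ are $|w(u)|^2$ and $2|J|^2$. This bounds $w(u)$ and $J$.

*Step 4: the trace.* Take $F=\Theta A^T$ and $S=A\Theta A^T$. Since $B\Theta B\preceq B$, we have $0\preceq S\preceq J$. By Eq. (A5),

$$\delta(F)=(1-\mu)Y+\operatorname{Tr}S,\qquad \partial_F\mu=-2\operatorname{Tr}SJ.$$

Testing against $(\mu-1)^{k-1}$ gives

$$\tfrac\nu2\|\mu-1\|_k^2\le\|\mu\|_k\|\mu-1\|_k+2k\,\big\||J|\big\|_k^2 .$$

Hence $\mu-1=O_*(\epsilon^2)$. The last claim follows from the identity

$$v^TZu=\delta(vw^T)+(\mu-1)\,v\cdot c-w^TAv.\qquad\blacksquare$$

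For a fixed matrix $Q$, Minkowski's inequality now gives

$$QZu=O_*(\epsilon|Q||u|),\qquad AQ=O_*(\epsilon|HQ|),\qquad \operatorname{Tr}(QZQ^T)=O_*(\epsilon|Q|^2).\tag{A10}$$

### 5. Two Training Sets

Consider two systems $H_1,H_2$ with the same $W$. Write $w_a=w_a(u_a)$, $c_a=c_a(u_a)$, $\epsilon_a=\nu_{aa}^{-1/2}$, and $\epsilon=\max_a\epsilon_a$.

**Lemma 2.** *For unit vectors $u_a,v_a$,*

$$\mathrm E\big[(v_1^TZ_1u_1)(v_2^TZ_2u_2)\big]=\frac{(u_1\cdot u_2)(v_1\cdot v_2)+(u_1\cdot v_2)(u_2\cdot v_1)}{\nu_{12}}+O(\epsilon\epsilon_1\epsilon_2).$$

*Proof.* The second identity in Eq. (A1) gives

$$\mathrm E\big[\delta(v_1w_1^T)\,\delta(v_2w_2^T)\big]=(v_1\cdot v_2)\,\mathrm E\,w_1\cdot w_2+\mathrm E\operatorname{Tr}\Gamma_1\Gamma_2.\tag{A11}$$

Here $\Gamma_1=(v_2\cdot c_1)J_1-A_1v_2w_1^T$, and $\Gamma_2$ is defined symmetrically. By Lemma 1, $\Gamma_1=(v_2\cdot u_1)J_1+O_*(\epsilon_1^2)$. So the expectation in the lemma equals

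$$(v_1\cdot v_2)\,\mathrm E\,w_1\cdot w_2+(u_1\cdot v_2)(u_2\cdot v_1)\,\mathrm E\operatorname{Tr}J_1J_2+O(\epsilon\epsilon_1\epsilon_2).\tag{A12}$$

Next take $F=\Theta_2c_1w_2^T$. Equation (A5) and the relation $\Theta_2(Ww_2-c_2)=Ww_2-u_2$ give

$$\begin{aligned}\delta(F)={}&c_1^TWw_2+\operatorname{Tr}(\Theta_2K_1)\,w_1\cdot w_2-c_1\cdot u_2\\&-(\mu_2-1)\,c_1^T\Theta_2c_2+w_2^T(A_1+A_2)\Theta_2c_1.\end{aligned}\tag{A13}$$

Here $c_1^TWw_2=b_1\,w_1\cdot w_2$ and $b_1+\operatorname{Tr}\Theta_2H_1=\nu_{12}$.

Equation (12) gives $\epsilon_a^2\nu_{12}\ge1/2$. Also $\operatorname{Tr}H_a\Theta_2H_a\le\operatorname{Tr}H_a\Theta_2\le2\nu_{12}$. Hence, by Eq. (A10),

$$\Theta_2^{1/2}c_a,\ A_a\Theta_2^{1/2}=O_*(\epsilon_a\sqrt{\nu_{12}}),\qquad \operatorname{Tr}\Theta_2(K_1-H_1)=O_*(\epsilon_1\nu_{12}).\tag{A14}$$

It follows that $\delta(F)=\nu_{12}\,w_1\cdot w_2-u_1\cdot u_2+O_*(\epsilon\epsilon_1\epsilon_2\nu_{12})$. Since $\mathrm E\delta(F)=0$,

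$$\mathrm E\,w_1\cdot w_2=\frac{u_1\cdot u_2}{\nu_{12}}+O(\epsilon\epsilon_1\epsilon_2).\tag{A15}$$

Taking $u_1=u_2$ to be a common null coordinate gives $\mathrm E\operatorname{Tr}J_1J_2=1/\nu_{12}+O(\epsilon\epsilon_1\epsilon_2)$. Substituting both results in Eq. (A12) completes the proof. $\blacksquare$

Since $\Lambda_{aa}\ge\epsilon_a^2|u_a|^2|v_a|^2$, Lemmas 1 and 2 prove Eq. (A2) in the regularized and narrow cases.

## Appendix B: Derivations for Wide Layers

### 1. One Layer

We use three standard facts. Let $\mathcal W$ be an $r\times r$ standard Wishart matrix with $r+b$ degrees of freedom, where $b\ge4$.

- For symmetric $Q$, the variable $\operatorname{Tr}Q\mathcal W^{-1}$ has mean $\operatorname{Tr}Q/(b-1)$. Its variance is $\big[2(\operatorname{Tr}Q)^2+2(b-1)\operatorname{Tr}Q^2\big]/\big[b(b-1)^2(b-3)\big]$ [18].
- A $k\times k$ principal block of $\mathcal W^{-1}$ is the inverse of a standard Wishart matrix with $k+b$ degrees of freedom [19, Thm. 3.2.11].
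- A $k\times(k+b)$ standard Gaussian matrix $G$ satisfies $\Pr\big(\|G^+\|_{\rm op}\ge te\sqrt{k+b}/(b+1)\big)\le t^{-b}$ for $t\ge1$ [20, Prop. 10.4].

Let $H_1,H_2$ be projectors of rank $r$, and let $W$ have $r+b$ columns. Take unit vectors $u_a\in\operatorname{ran}H_a$ and $v_a\in\ker H_a$. Put

$$T=\operatorname{Tr}H_1\Theta_2,\qquad g=(u_1\cdot u_2)(v_1\cdot v_2)+(u_1\cdot v_2)(u_2\cdot v_1),\qquad \Phi_b(T)=\frac{bT}{b+T}.$$

The layer maps $H_a$ to the projector $H_a'=A_aW$ onto $W^T\operatorname{ran}H_a$, so that $\Theta_a'=bJ_a$. It maps the vectors to $u_a'=w_a(u_a)$ and $v_a'=\Theta_a'W^Tv_a=b\,w_a(v_a)$. Define $T'$ and $g'$ from these images.

**Lemma 3.** *Let $b\ge\nu_0$ and $t=T/(b+T)$. Then*

$$|\mathrm ET'-\Phi_b(T)|\le Ct,\qquad \mathrm E\big(T'-\Phi_b(T)\big)^2\le Ct,\tag{B1}$$

$$\mathrm Eg'=\frac{b^2g}{(b+T)^2}+O(b^{-1}),\qquad \mathrm E\big[(v_1^TWu_1')(v_2^TWu_2')\big]=\frac g{b+T}+O(b^{-2}).\tag{B2}$$

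*Proof.* Here $\mu_a=1$, $A_a\Theta_a=0$, $\|J_a\|_{\rm op}=1/b$, and $\nu_{12}=b+T$. Put $\tau=\operatorname{Tr}\Theta_2A_1^TA_1$ and $\bar\tau=T/b$. On $\operatorname{ran}H_1$ the matrix $A_1^TA_1$ is inverse Wishart. Hence

$$\mathrm E\tau=\frac T{b-1},\qquad b\|\tau-\bar\tau\|_2\le C(\bar\tau+\sqrt{\bar\tau}).\tag{B3}$$

*Step 1: proof of Eq. (B1).* Take $F=\Theta_2A_1^T\Theta_2'$. Since $H_2W\Theta_2'=0$, we have $\operatorname{Tr}W^TF=T'$. The field changes only $\Theta_2W$, on which $\Theta_2'$ does not depend. Using $\operatorname{Tr}\Theta_1'\Theta_2'=b-T'$, Eq. (A5) gives

$$\delta(F)=T'-\tau(b-T')+\rho=(1+\bar\tau)\big(T'-\Phi_b(T)\big)-(\tau-\bar\tau)(b-T')+\rho,$$

where $\rho=\operatorname{Tr}\Theta_2A_1^T\Theta_2'A_1\in[0,\tau]$. It also gives

$$\partial_FT'=2\operatorname{Tr}\big(A_1\Theta_2A_1^T\Theta_2'\Theta_1'\Theta_2'\big)\in[0,2\tau].$$

Test against $T'-\Phi_b(T)$, and call the $L^2$ norm of this variable $q$. Since $0\le T'\le b$, Eq. (B3) gives

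$$(1+\bar\tau)q^2\le C\bar\tau+Cq(\bar\tau+\sqrt{\bar\tau}).$$

Thus $q^2\le Ct$. Next, $\mathrm E\delta(F)=0$ gives

$$(1+\bar\tau)|\mathrm ET'-\Phi_b(T)|\le b|\mathrm E\tau-\bar\tau|+q\|\tau-\bar\tau\|_2+\mathrm E\tau\le C\bar\tau.$$

*Step 2: an operator norm.* Let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $H_1\Theta_2H_1$ on $\operatorname{ran}H_1$. Group the eigenvectors into consecutive blocks of size $b$, the last possibly smaller, with projectors $\Pi_0,\Pi_1,\dots$. Then

$$\|A_1\Theta_2\|_{\rm op}^2\le\sum_jq_{jb+1}\|A_1\Pi_j\|_{\rm op}^2,\qquad \sum_jq_{jb+1}\le1+T/b.$$

By the facts above, each $\|A_1\Pi_j\|_{\rm op}^2$ is $O_*(1/b)$. So $\|A_1\Theta_2\|_{\rm op}=O_*(\sqrt{\nu_{12}}/b)$.

*Step 3: overlaps.* Let $z_1,z_2$ be any unit vectors. Put $w_a=w_a(z_a)$, $c_a=c_a(z_a)$, and $\phi=\nu_{12}\,w_1\cdot w_2-z_1\cdot z_2$. For $F=\Theta_2c_1w_2^T$, Eq. (A13) reads $\delta(F)=\phi+\psi$, where

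$$\psi=(z_1-c_1)\cdot z_2+(b\tau-T)\,w_1\cdot w_2+w_2^TA_1\Theta_2c_1.$$

Step 2 and Eq. (A14) give $A_1\Theta_2c_1=O_*(\nu_{12}b^{-3/2})$. Together with Lemma 1 and Eqs. (A14) and (B3), this yields

$$|\mathrm E\psi|\le C\nu_{12}b^{-2},\qquad \|\psi\|_2\le C\nu_{12}b^{-3/2}.$$

Furthermore,

$$\partial_Fw_a=-(w_2\cdot w_a)A_a\Theta_2c_1+(c_1^T\Theta_2c_a)J_aw_2=O_*(\nu_{12}b^{-5/2}).$$

Hence $\partial_F\phi=O_*(\nu_{12}^2b^{-3})$. By Eq. (A1), $\mathrm E\phi=-\mathrm E\psi$ and $\mathrm E\phi^2=\mathrm E\partial_F\phi-\mathrm E\phi\psi$. Therefore

$$w_1\cdot w_2-\frac{z_1\cdot z_2}{b+T}\quad\text{has mean }O(b^{-2})\text{ and }L^2\text{ norm }O(b^{-3/2}).\tag{B4}$$

*Step 4: proof of Eq. (B2).* Each of the two terms of $g'$ is $b^2$ times a product of two overlaps. So Eq. (B4) gives the first claim.

For the second, $v_a^TWu_a'=\delta(v_aw_a(u_a)^T)$ exactly, so Eq. (A11) applies. Its first term is given by Eq. (B4). Because $\|J_a\|_{\rm op}=1/b$,

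$$\operatorname{Tr}\Gamma_1\Gamma_2=(v_2\cdot c_1)(v_1\cdot c_2)\operatorname{Tr}J_1J_2+O_*(b^{-2}).$$

By Eq. (B1), $\operatorname{Tr}J_1J_2=(b-T')/b^2$ is within $Cb^{-2}$ of $1/(b+T)$ in $L^2$. By Lemma 1, its prefactor is $O_*(1)$ and has mean $(v_2\cdot u_1)(v_1\cdot u_2)+O(1/b)$. $\blacksquare$

### 2. Layers in Series

Pass two $r$-dimensional subspaces through independent Gaussian layers of widths $r+b_\ell$. This produces $T_0,T_1,\dots$. Put

$$R_\ell=\sum_{j\le\ell}\frac1{b_j},\qquad \bar T_\ell=\frac{T_0}{1+R_\ell T_0},$$

so that $\bar T_\ell=\Phi_{b_\ell}(\bar T_{\ell-1})$.

**Lemma 4.** *If all $b_j\ge\nu_0$, then $\mathrm E(T_\ell-\bar T_\ell)^2\le C(1+R_\ell)$. For arbitrary $b_j\ge1$, we have $\mathrm E|T_\ell-\bar T_\ell|\le C$.*

*Proof.* Consider one step, with $d=T-\bar T$ and $\bar t=\bar T/(b+\bar T)$. We have $\Phi_b(T)-\Phi_b(\bar T)=(1-t)(1-\bar t)d$. Conditionally on earlier layers, Eq. (B1) gives

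$$\mathrm E\,d'^2\le(1-\bar t/2)\,d^2+t\,\big(C+2C|d|-d^2/2\big).$$

The last bracket is bounded above, and it is positive only for bounded $|d|$. Also $t\le\bar t+|d|/b$. Taking full expectations,

$$\mathrm E\,d'^2\le(1-\bar t/2)\,\mathrm E\,d^2+C'(\bar t+1/b).$$

Induction gives $\mathrm E\,d_\ell^2\le C'(2+R_\ell)$.

For the second claim, consider the first index at which $b_\ell<\nu_0$ or $R_\ell\ge1$. Before this index the first claim suffices. At this index, $\bar T_\ell\le1/R_\ell$ and $\mathrm ET_\ell$ are bounded, either because $T_\ell\le b_\ell<\nu_0$ or by the first claim.

After this index, $\bar T$ decreases. A layer with $b<\nu_0$ gives $T'\le\nu_0$. For any other layer, Eq. (B1) and Jensen's inequality give $\mathrm ET'\le(b+C)\,\mathrm ET/(b+\mathrm ET)$. Both kinds of layer preserve any bound $\mathrm ET\le C''$ with $C''\ge\max(C,\nu_0)$. $\blacksquare$

### 3. The Wide Case of Theorem 1

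Let $b_\ell=N_\ell-r$ and $R=R_L=1/\nu_{11}\le1/\nu_0$. Define $H_{a,\ell}$, $u_{a,\ell}$, and $v_{a,\ell}$ as in Sec. II E, using the inputs after $\ell$ layers. They evolve by the maps of Lemma 3, and

$$\Delta_a=\sum_{\ell=1}^Lv_{a,\ell-1}^TW_\ell\,u_{a,\ell}.$$

Given the earlier layers, $u_{a,\ell}$ depends only on $H_{a,\ell-1}W_\ell$, which is independent of $v_{a,\ell-1}^TW_\ell$. The summands are therefore martingale differences, and $\mathrm E_W\Delta_a=0$. For one layer this unbiasedness is in Ref. [10].

Each layer multiplies $|u||v|$ by a ratio $\chi_b/\chi_{b+1}$ of independent chi variables. The ratio has second moment $b/(b-1)$ and fourth moment $b(b+2)/[(b-1)(b-3)]$. Summing conditional variances gives, whenever all $b_\ell\ge2$,

$$\mathrm E_W\Delta^2=|u|^2|v|^2\Big(\prod_\ell\frac{b_\ell}{b_\ell-1}-1\Big).\tag{B5}$$

Normalize the initial vectors to unit length. The fourth moments of $|u_{a,\ell}||v_{a,\ell}|$ are then at most $e^{CR}$, so $\|g_\ell\|_2\le C$. Lemma 4 gives $\|T_\ell-\bar T_\ell\|_2\le C$. We may therefore replace $T_{\ell-1}$ by $\bar T_{\ell-1}$ in the expectation of Eq. (B2), within the errors stated there.

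Since $b_\ell+\bar T_{\ell-1}=b_\ell(1+R_\ell T_0)/(1+R_{\ell-1}T_0)$, the first part of Eq. (B2) gives

$$\mathrm Eg_\ell=\frac{g_0}{(1+R_\ell T_0)^2}+O(R).$$

The second part then gives a telescoping sum,

$$\mathrm E_W\Delta_1\Delta_2=g_0\sum_\ell\frac{R_\ell-R_{\ell-1}}{(1+R_{\ell-1}T_0)(1+R_\ell T_0)}+O(R^2)=\frac{g_0}{1/R+T_0}+O(R^2).$$

Here $1/R+T_0=\nu_{12}$ and $\Lambda_{aa}=R$. This proves Eq. (A2) in the wide case.

### 4. Optimality of the Exponents

Use deterministic training sets and test inputs, so that all excess error is bias.

In the wide case, take $L=1$, $y^*=\tilde y$, and $u,v\ne0$. By Eq. (B5), the relative error in Eq. (4) is exactly $1/(\nu_{11}-1)$.

In the regularized case, take $M=N_f=1$, $X=\mathbf y=x=1$, and $\lambda=p$. Then $\hat y=\chi_p^2/(\chi_p^2+p)$, and Taylor expansion gives

$$\mathrm E\hat y=\tfrac12-\tfrac1{4p}+O(p^{-2}),\qquad \tilde y=\tfrac12-\tfrac1{8p}+O(p^{-2}).$$

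The two targets $y^*=\tilde y\pm p^{-1/2}$ have the same predicted bias, with $\mathcal R\asymp1/p$ and $\nu_{11}\sim p$. Their true squared biases differ by $(1+o(1))\,p^{-3/2}/2$. For at least one of them, the error is therefore of order $\nu_{11}^{-1/2}\mathcal R$. This completes the proof of Theorem 1. $\blacksquare$

### 5. Proof of Proposition 4

For fixed $W$, both quantities in Eq. (1) are convex functionals of the map $(\mathcal D,x)\mapsto\hat y$. The martingale property and Jensen's inequality give the claim about depth.

The predictions depend only on $WW^T$. The law of this matrix is unchanged when the hidden widths are permuted, an instance of weak commutation [21]. To see this, let $S_\ell$ be the Gram matrix $(W_1\cdots W_\ell)(W_1\cdots W_\ell)^T$, which forms a Markov chain. Given $S_{\ell-1}$, the matrix $S_{\ell+1}$ has the law of $\sum_i\varsigma_i^2g_ig_i^T$. Here the $g_i$ are independent $\mathcal N(0,S_{\ell-1})$ vectors and the $\varsigma_i$ are the singular values of $W_{\ell+1}$. Their law is symmetric in $N_\ell$ and $N_{\ell+1}$.

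It therefore suffices to widen the last layer. Realize a last layer of width $N$ as $W_LO$, where $W_L$ has width $N+1$ and $O$ is an independent uniform $(N+1)\times N$ isometry. In the coordinates of the wider layer, the narrower fit is $O(H_LO)^+u_L$.

The component of this vector in $\operatorname{ran}H_L$ is $u_L$. The other component changes sign under $O\mapsto(2H_L-I)O$, which preserves the law of $O$. So for every training set, the wider prediction is the average over $O$ of the narrower one. Integrability follows from Eq. (B5), and Jensen's inequality completes the proof. $\blacksquare$

## Appendix C: Derivations for Gaussian Inputs

We apply Appendix A with $H=\bar H$, $b=0$, and $\epsilon=\bar\nu^{-1/2}$ to an $N_f\times m$ Gaussian matrix $V$. Put $D=(H\Theta)^{1/2}$ and $\vartheta=\Sigma^{1/2}\beta$. The orthogonal projector onto $\operatorname{ran}\Sigma^{1/2}V$ is

$$\mathcal P=B^{1/2}VJV^TB^{1/2}=H+DZD.\tag{C1}$$

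We also have $\operatorname{Tr}D^2=\bar\nu$, $\vartheta^T\Theta\vartheta=s_1$, $|D\vartheta|^2=s_2$, and $|\Theta\vartheta|^2=s_1-s_2$.

### 1. Underparameterized Regimes

Given $W$, the fit is ordinary least squares on $m$ Gaussian features. The part of the label that these features do not explain is independent of them. Its variance is $\sigma_\varepsilon^2+\vartheta^T(I-\mathcal P)\vartheta$, where $\mathcal P=I$ if $m=N_f$.

The fit is therefore unbiased for the best predictor in the feature span, and

$$\langle\mathrm{Bias}^2\rangle=\mathrm E\,\vartheta^T(I-\mathcal P)\vartheta .$$

Equation (C1) and Lemma 1 give the first two lines of Eq. (8). For $\Sigma=I$, we have $\mathrm E\mathcal P=(m/N_f)I$. Equation (9) follows from the inverse Wishart mean and the $M-m$ residual degrees of freedom.

### 2. Bias in the Interpolation Regime

*Step 1: reduction to two projectors.* Write $X=G\Sigma^{1/2}$ and $S=\Sigma^{1/2}WW^T\Sigma^{1/2}$. Then

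$$\mathrm E_{\mathcal D}\big[\Sigma^{1/2}W\hat w\big]=\mathrm E_G\big[SG^T(GSG^T)^{-1}G\big]\,\vartheta.$$

The expectation exists because $\operatorname{rank}S>M$. In an eigenbasis of $S$, sign symmetry makes this matrix diagonal. The same is true of $\mathrm E_G[S^{1/2}G^T(GSG^T)^{-1}GS^{1/2}]$, and the two have equal diagonals. So they coincide, and

$$\langle\mathrm{Bias}^2\rangle=\mathrm E\,\vartheta^T(I-\mathcal P_1)(I-\mathcal P_2)\vartheta.\tag{C2}$$

Here $\mathcal P_a$ projects onto the range of $\Sigma^{1/2}W_1\cdots W_LG_a$, and $G_1,G_2$ are independent $N_L\times M$ Gaussian matrices.

The ranges of $G_1,G_2$ are the images of two orthogonal subspaces of $\mathbb R^{2M}$ under one Gaussian layer. Lemma 4 therefore applies with $T_0=M$ and successive widths $N_L,\dots,N_1,N_0$. For $\Sigma=I$, rotational invariance turns Eq. (C2) into

$$\frac{|\beta|^2}{N_f}\Big[N_f-M-\mathrm E\operatorname{Tr}\mathcal P_1(I-\mathcal P_2)\Big].$$

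This proves Eq. (11).

For general $\Sigma$, stop one layer earlier. Let the columns of $O_a$ be an orthonormal basis of $\operatorname{ran}(W_2\cdots W_LG_a)\subset\mathbb R^{N_1}$. Put $\Pi=I-O_1O_1^T$ and $T=\operatorname{Tr}O_2^T\Pi O_2$. By Lemma 4,

$$\mathrm E\,\big|T-M(p-M)/p\big|\le C.\tag{C3}$$

*Step 2: two correlated systems.* Condition on $O_1,O_2$, and write $W$ for $W_1$. Build system $a$ from $V=WO_a$. Embed it in $\mathbb R^{N_1}$ by replacing $(w,A,J)$ with $(O_aw,\,O_aA,\,O_aJO_a^T)$.

Equations (A4) and (A5) and Lemma 1 remain valid. So do Eqs. (A12)–(A14), with $\nu_{12}=\bar\nu$. The second equation in (A3) becomes $O_a^TW^Tc_a=0$.

Take $u_1=u_2=u$ of unit length, and let $\omega=\mathrm E\,w_1\cdot w_2$. Sum Eq. (A12) over an eigenbasis of a matrix $0\preceq Q\preceq I$. This gives

$$\mathrm E\,u^TZ_1QZ_2u=\omega\operatorname{Tr}Q+O(\epsilon^2+\epsilon^3\operatorname{Tr}Q).\tag{C4}$$

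Taking $Q=H^2$,

$$\mathrm E\,c_1\cdot c_2=1+(M-\bar\nu)\,\omega+O(\epsilon^3M).\tag{C5}$$

*Step 3: an equation for $\omega$.* We evaluate $\mathrm E\,c_1^TWw_2$ in two ways. First, Eqs. (A13) and (A14) give

$$\mathrm E\,c_1^TWw_2=1-\bar\nu\omega+O(\epsilon).\tag{C6}$$

Second, $c_1^TW=c_1^TW\Pi$, and $W\Pi$ is independent of system 1. Integration by parts with the field $c_1w_2^T\Pi$ gives

$$\mathrm E\,c_1^TWw_2=\mathrm E\big[(c_1\cdot c_2)\operatorname{Tr}J_2\Pi-w_2^T\Pi A_2c_1\big].$$

The law of system 2 is invariant under rotations of $\operatorname{ran}O_2$. A fixed unit vector $z$ in that space may therefore be replaced by the direction of an independent Gaussian vector. Use Eq. (A9) and Lemma 1, and average over the length of that vector. This gives

$$Mz^TJ_2z=1+O_*(\epsilon),\qquad z\cdot w_2=O_*(\epsilon/\sqrt M),\qquad A_2^Tz=O_*(\epsilon).$$

Also $c_a=O_*(\epsilon\sqrt M)$ by Eq. (A10). Summing over the eigenvectors of $O_2^T\Pi O_2$ gives

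$$\mathrm E\,c_1^TWw_2=\frac TM\,\mathrm E\,c_1\cdot c_2+O(\epsilon^3T).\tag{C7}$$

Combine Eqs. (C5)–(C7). Since $T+(1-T/M)\bar\nu\ge\max(T,\bar\nu)$, we find

$$\bar\nu\omega=\frac{(1-T/M)\,\bar\nu}{T+(1-T/M)\,\bar\nu}+O(\epsilon).$$

The fraction is $1/\bar\nu$-Lipschitz in $T\in[0,M]$. By Eq. (C3), its average is $\bar\nu/(p-M+\bar\nu)+O(\epsilon^2)$.

Finally, insert Eq. (C1) into Eq. (C2), with $D\vartheta=\sqrt{s_2}\,u$. The terms linear in $Z_a$ are $O(\epsilon^2s_2)$ by Lemma 1. The quadratic term is given by Eq. (C4) with $Q=D^2$. Thus

$$\langle\mathrm{Bias}^2\rangle=s_1-s_2+\frac{\bar\nu}{p-M+\bar\nu}\,s_2+O(\epsilon s_2),$$

which is the last line of Eq. (8).

### 3. Test Error in the Interpolation Regime

Now take $V=G^T$, so that $\mathcal P=X^+X$. Let $u=X^+\mathbf y$. By Eq. (B5), the excess test error equals

$$\mathrm E\,|\Sigma^{1/2}(u-\beta)|^2+\gamma\,\mathrm E\big[|u|^2\operatorname{Tr}\Sigma(I-\mathcal P)\big].$$

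Equation (C1) gives $\Sigma^{1/2}(I-\mathcal P)\beta=\sqrt{\bar\kappa}\,c(D\beta)$. We also have $\Sigma^{1/2}X^+=A^T$ and $\bar\kappa|D\beta|^2=s_1-s_2$. Apply Eqs. (A15) and (C5) to two identical systems. The first term is then

$$\big(1+O(\epsilon)\big)\,\frac{M(s_1-s_2)+(M-\bar\nu)\sigma_\varepsilon^2}{\bar\nu}.$$

For the second term, Lemma 1 and Eq. (A10) give

$$\bar\kappa\,\mathrm E_\varepsilon|u|^2=\bar\kappa\,\beta^T\mathcal P\beta+\sigma_\varepsilon^2\mu=(s_1+\sigma_\varepsilon^2)\big(1+O_*(\epsilon)\big),$$

$$\operatorname{Tr}\Sigma(I-\mathcal P)=\bar\kappa\,(M-\operatorname{Tr}HZH)=\bar\kappa M\big(1+O_*(\epsilon)\big).$$

This proves Eq. (10) and completes the proof of Theorem 2. $\blacksquare$

### 4. Nonlinear Labels

Take $e=e_1$ and write $X=[g,X_\perp]$. Let $\mathbf y$ be the nonlinear labels. Let $\mathbf y'=ag+\boldsymbol\varepsilon'$, with independent Gaussian noise of variance $\sigma_\varepsilon^2+\sigma^2_{\delta y^*}$.

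Choose an orthogonal matrix $U=U(g,\mathbf y,\mathbf y')$ that fixes $g$ and aligns the components of $\mathbf y'$ and $\mathbf y$ orthogonal to $g$. Since $X_\perp$ is independent of $(g,\mathbf y,\mathbf y')$, the pair $(U^TX,\mathbf y')$ has the law of the linear model. It produces the same fit as $(X,U\mathbf y')$.

The two fits therefore differ by the fit $\hat\beta_z=W(XW)^+z$ to the labels $z=\mathbf y-U\mathbf y'$. By the law of large numbers, $|z|^2/M\to0$ in probability. The convergence also holds in mean, because $|z|^2\le2\sum_i(y_i^2+y_i'^2)$ gives uniform integrability. We claim that $\mathrm E|\hat\beta_z|^2\to0$.

In the interpolation regime, $z$ is independent of $X_\perp$, and $XX^T\succeq X_\perp X_\perp^T$. Equation (B5) then gives

$$\mathrm E|\hat\beta_z|^2\le\big(1+\gamma(N_f-M)\big)\frac{\mathrm E|z|^2}{N_f-M-2}\to0.$$

In the other regimes, $|\hat\beta_z|\le|z|\,\|(XO)^+\|_{\rm op}$, where $O$ is an orthonormal basis of $\operatorname{ran}W$. This tends to zero in probability. Let $X_{-i}$ denote $X$ without row $i$. Then

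$$|\hat\beta_z|^2\le\frac2M\sum_i(y_i^2+y_i'^2)\cdot M\|(X_{-i}O)^+\|_{\rm op}^2.$$

In each summand the first factor has a fixed integrable law. The second is independent of it, and is bounded in $L^2$ by the Gaussian tail bound in Appendix B. So the right side is uniformly integrable, and the claim follows.

The coupling does not involve $W$. Hence the fitted vectors, and their conditional means given $W$, differ by $o(1)$ in $L^2$. The training residuals differ by at most $|z|$. Finally, $f(x_1)-ax_1$ is orthogonal to all linear functions and has second moment $\sigma^2_{\delta y^*}$. It adds this constant to the squared bias, and it accounts for the extra test noise of the linear model. This proves Corollary 3. $\blacksquare$
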